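\documentclass[10pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\R{{\mathbb R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Aff}{\operatorname{Aff}_+(\R)}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\arcosh}{\operatorname{arcosh}}

\title{Lorentzian distance on the Lobachevsky plane:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sachkov's description of the length maximizers and the distance for left-invariant Lorentzian structures on the group of proper affine maps of the line. A fractional linear change of the two null coordinates turns the timelike geodesics from the identity into straight rays, for every sign of the curvature. Their optimality then follows from the inequality $\sqrt{a^2-b^2}\le |a|$.
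\end{abstract}

\tableofcontents

\section{Introduction}

A basic problem of Lorentzian geometry is to find the longest causal curve between two given points. Yu.~L.~Sachkov \cite{S} (see also \cite{S0}) solved it for all left-invariant Lorentzian structures on the Lobachevsky plane, regarded as the group $G=\Aff$. Each such structure has constant curvature $K$, and the answer is as follows \cite[Secs.~7, 9, 10]{S}. Every future directed causal geodesic is a length maximizer. The exponential mapping is a diffeomorphism onto an explicit domain, and its inverse and the distance are elementary functions. If $K\ge0$, every attainable point is reached by a unique maximizer. If $K<0$, this holds only up to a certain lightlike ray. On that ray the distance equals $\pi/\sqrt{-K}$ and is not attained, and beyond it the distance is infinite.

The proof in \cite{S} applies the Pontryagin maximum principle and integrates the Hamiltonian system separately for $K<0$, $K=0$ and $K>0$. It then uses the existence theorem for maximizers in globally hyperbolic spaces, Hadamard's global diffeomorphism theorem, and the lower semicontinuity of the distance. Control-theoretic methods were later applied to the de Sitter and anti-de Sitter planes \cite{PS, AS}, and to extremals of general anti-norms on $G$ \cite{LLP}. Other works treat the standard half-space metrics by embedding them into de Sitter or anti-de Sitter space \cite{N, Ma}, or by studying their geodesic equations and Jacobi fields \cite{DGP}.

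This paper proves the whole of the above description using none of these tools. In suitable affine coordinates the metric is
$$
g=-\frac{4\,d\xi\,d\eta}{(1+p\xi+r\eta)^2},\qquad K=pr,
$$
and the substitution $U=\xi/(1+p\xi)$, $V=\eta/(1+r\eta)$ transforms it into $-4\,dU\,dV/(1-KUV)^2$. Polar coordinates in the plane $(U,V)$ give the exponential mapping and its inverse. A single length estimate then gives existence, uniqueness and the distance, and also nonexistence on the critical ray.

The ingredients are classical. Fractional linear changes of null coordinates are a standard way of bringing constant curvature metrics to normal form, see \cite{DO}. The length estimate is the one used to show that radial geodesics are longest in a normal neighbourhood \cite[Ch.~5]{ON}. The decomposition of the attainable set and the long curves in Th.~\ref{th:FE}\,(2) come from \cite{S}. Our contribution is the observation that one explicit chart, the same for all structures, covers every point at which a maximizer exists, so that the local argument solves the global problem. No result of these papers is used in the proofs. We do not revisit the other topics of \cite{S}, such as the computation of curvature and isometries.

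Sections \ref{sec:lor} and \ref{sec:prob} fix the definitions and state the problem, and Sec.~\ref{sec:att} describes the attainable set. The chart and the exponential mapping appear in Sec.~\ref{sec:geo} (Th.~\ref{th:exp}). Section~\ref{sec:max} contains the length estimate and the optimal synthesis (Ths.~\ref{th:opt}, \ref{th:FE}). The distance and the spheres are written out in Sec.~\ref{sec:dist} (Th.~\ref{th:d}), and Sec.~\ref{sec:ex} treats three examples.

\section{Lorentzian geometry}\label{sec:lor}

Let $g$ be a time-oriented Lorentzian metric of signature $(-,+)$ on a surface. A Lipschitzian curve $q(s)$, $s\in[0,s_1]$, is \emph{admissible} if almost everywhere its velocity is future directed with $g(\dot q)\le0$, or is zero. Its length is
$$
l(q)=\int_0^{s_1}\sqrt{-g(\dot q)}\,ds.
$$
Curves that differ by a monotone reparametrization, possibly with pauses, are identified. The causal future $J^+(q_0)$ is the set of endpoints of admissible curves issuing from $q_0$. The distance $d(q_0,q_1)$ is the supremum of the lengths of admissible curves from $q_0$ to $q_1$, and is $0$ if there are none. A curve that attains the supremum is a \emph{length maximizer}.

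Geodesics are those of the Levi-Civita connection. In the terminology of \cite{S}, the timelike and lightlike geodesics are the normal and abnormal extremal trajectories.

\section{Left-invariant Lorentzian problems on the Lobachevsky plane}\label{sec:prob}

The group $G=\Aff$ is the half-plane $\{(x,y)\mid y>0\}$ with the product $(x_2,y_2)(x_1,y_1)=(x_2+y_2x_1,\,y_2y_1)$ and the identity $\Id=(0,1)$. Any time-oriented left-invariant Lorentzian structure $g$ on $G$ has a left-invariant orthonormal frame
$$
Y_1=y(\alpha\,\partial_x+\gamma\,\partial_y),\qquad Y_2=y(\beta\,\partial_x+\delta\,\partial_y),\qquad \alpha\delta-\beta\gamma\ne0,
$$
with $Y_1$ timelike and future directed. Changing the sign of $Y_2$ if necessary, we assume $\delta\ge0$. Put
$$
p=\gamma-\delta,\qquad r=\gamma+\delta,\qquad K=pr,\qquad \Delta=\sqrt{|K|}.
$$
Thus $p\le r$. The number $K$ is the curvature of $g$ \cite[Sec.~5]{S}, although we do not need this fact.

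Define affine coordinates $(\xi,\eta)$ centred at $\Id$ by
\begin{equation}\label{xieta}
x=(\alpha-\beta)\xi+(\alpha+\beta)\eta,\qquad y=1+p\xi+r\eta .
\end{equation}
Then $Y_1-Y_2=y\,\partial_\xi$ and $Y_1+Y_2=y\,\partial_\eta$. Hence
\begin{equation}\label{g}
g=-\frac{4\,d\xi\,d\eta}{y^2},
\end{equation}
and \emph{a Lipschitzian curve in $G$ is admissible iff $\xi$ and $\eta$ are nondecreasing along it}.

By left-invariance, $d(q_0,q_1)=d(\Id,q_0^{-1}q_1)$, so it suffices to consider curves issuing from $\Id$. We write $J^+=J^+(\Id)$ and $d(q)=d(\Id,q)$.

\section{Attainable sets}\label{sec:att}

Since $G$ is convex and a straight segment along which $\xi,\eta$ do not decrease is admissible,
$$
J^+=\{q\in G\mid \xi\ge0,\ \eta\ge0\},\qquad \partial J^+=\{q\in J^+\mid \xi\eta=0\}.
$$
Introduce the sets
$$
O=\{q\in G\mid 1+p\xi>0,\ 1+r\eta>0\},\qquad D=J^+\cap O,\qquad M=D\setminus\partial J^+ .
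$$
If $K<0$, put
$$
F=\{q\in G\mid 1+p\xi=0\},\qquad E=\{q\in G\mid 1+p\xi<0\}.
$$
If $K\ge0$, put $F=E=\emptyset$.

\begin{lemma}\label{lem:att}
We have $J^+=D\sqcup F\sqcup E$, and $\xi,\eta>0$ on $F\cup E$. An admissible curve from $\Id$ to a point of $D$ lies in $D$.
\end{lemma}
\begin{proof}
Let $K\ge0$. On $J^+$ the functions $1+p\xi$ and $1+r\eta$ are at least $1$ if $p,r\ge0$, and at least $y>0$ if $p,r\le0$. So $J^+=D$.

Let $K<0$, that is, $p<0<r$. Then $1+r\eta>0$ on $J^+$. On $F\cup E$ we have $\xi\ge-1/p>0$ and $r\eta\ge y>0$. This gives the decomposition.

The last claim holds because $1+p\xi$ and $1+r\eta$ are monotone along the curve and positive at both ends.
\end{proof}

\section{Geodesics}\label{sec:geo}

\subsection{The straightening chart}

\begin{lemma}\label{lem:chart}
The functions
\begin{equation}\label{UV}
U=\frac{\xi}{1+p\xi},\qquad V=\frac{\eta}{1+r\eta}
\end{equation}
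define an analytic diffeomorphism of $O$ onto $\Omega=\{pU<1,\ rV<1,\ KUV<1\}$, and
\begin{equation}\label{gUV}
g=-\frac{4\,dU\,dV}{(1-KUV)^2}.
\end{equation}
Moreover, $U$ increases with $\xi$ and has the sign of $\xi$, and the same holds for $V$ and $\eta$.
\end{lemma}
\begin{proof}
The map $\xi\mapsto U$ takes the interval $\{1+p\xi>0\}$ onto the interval $\{pU<1\}$. Its inverse is $\xi=U/(1-pU)$, and $dU=d\xi/(1+p\xi)^2$. The same is true of $\eta\mapsto V$. Since $(1+p\xi)(1+r\eta)=y+K\xi\eta$, we have
\begin{equation}\label{key}
1-KUV=\frac{y}{(1+p\xi)(1+r\eta)}.
\end{equation}
So the condition $y>0$ becomes $KUV<1$, and \eqref{g} becomes \eqref{gUV}.
\end{proof}

\subsection{The exponential mapping}

Put $t_*=+\infty$ for $K\ge0$ and $t_*=\pi/\Delta$ for $K<0$, and let
$$
T(t)=\begin{cases}\Delta^{-1}\tanh(\Delta t/2), & K>0,\\ t/2, & K=0,\\ \Delta^{-1}\tan(\Delta t/2), & K<0.\end{cases}
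$$
In each case $2T'=1-KT^2$, and $T$ maps $[0,t_*)$ increasingly onto $\{\rho\ge0\mid K\rho^2<1\}$. Hence the polar coordinates
\begin{equation}\label{polar}
U=T(t)\,e^{-\psi},\qquad V=T(t)\,e^{\psi}
\end{equation}
give an analytic diffeomorphism of $\{\psi\in\R,\ 0<t<t_*\}$ onto $\{U>0,\ V>0,\ KUV<1\}$. By Lemma~\ref{lem:chart}, $(\psi,t)$ are global coordinates on $M$, with range
$$
N=\{(\psi,t)\mid 0<t<t_*,\ \ pT(t)<e^{\psi},\ \ rT(t)<e^{-\psi}\}.
$$
As $T$ increases from $0$, this set has the form $\{0<t<t_{\max}(\psi)\}$ with $t_{\max}(\psi)>0$. Substituting $dU\,dV=dT^2-T^2d\psi^2$ into \eqref{gUV}, we get
\begin{equation}\label{gpolar}
g=-dt^2+f(t)^2\,d\psi^2\quad\text{on } M,\qquad f=\frac{2T}{1-KT^2}>0 .
\end{equation}

Denote by $\Exp(\psi,t)$ the point at time $t$ of the geodesic that leaves $\Id$ with velocity $\cosh\psi\,Y_1+\sinh\psi\,Y_2$. Every future directed unit timelike vector at $\Id$ has this form.

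\begin{theorem}\label{th:exp}
For $t\ge0$, the geodesic $\Exp(\psi,t)$ is defined exactly on $[0,t_{\max}(\psi))$, and it is given by
\begin{equation}\label{geod}
\xi=\frac{T(t)}{e^{\psi}-pT(t)},\qquad \eta=\frac{T(t)}{e^{-\psi}-rT(t)} .
\end{equation}
The mapping $\Exp:N\to M$ is an analytic diffeomorphism, with inverse
\begin{equation}\label{inv}
\psi=\frac12\ln\frac{\eta(1+p\xi)}{\xi(1+r\eta)},\qquad
t=T^{-1}\left(\sqrt{\frac{\xi\eta}{(1+p\xi)(1+r\eta)}}\right).
\end{equation}
\end{theorem}
\begin{proof}
Formulas \eqref{geod} and \eqref{inv} are the change of coordinates \eqref{UV}, \eqref{polar}, written in the two directions. So we only have to show that the curves \eqref{geod} are the required geodesics and cannot be extended.

They are the $t$-lines of the metric \eqref{gpolar}, for which $\Gamma^t_{tt}=\Gamma^\psi_{tt}=0$. Thus they are unit speed geodesics for $t>0$ and, being smooth, also at $t=0$. The initial velocity is
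$$
\tfrac12\left(e^{-\psi}\partial_\xi+e^{\psi}\partial_\eta\right)=\cosh\psi\,Y_1+\sinh\psi\,Y_2.
$$
Suppose $t_{\max}(\psi)<\infty$. Then $t_{\max}(\psi)<t_*$: this is clear for $K\ge0$, while for $K<0$ we have $rT(t)\to+\infty$ as $t\to t_*$. Hence a denominator in \eqref{geod} vanishes at $t_{\max}(\psi)$, and the curve goes to infinity.
\end{proof}

Along a lightlike geodesic one of the coordinates $\xi,\eta$ is constant, by \eqref{g}. So the future directed lightlike geodesics from $\Id$ run along the two sides of $\partial J^+$.

\section{Lorentzian length maximizers}\label{sec:max}

\subsection{The length estimate}

The function $t=T^{-1}(\sqrt{UV})$ is continuous on $D$ and vanishes on $\partial J^+$. It is nondecreasing along admissible curves in $D$, because $U$ and $V$ are nonnegative and nondecreasing along them.

\begin{lemma}\label{lem:est}
Let $q(s)$, $s\in[0,s_1]$, be an admissible curve with $q(0)=\Id$, $q(s_1)\notin\partial J^+$, and $q(s)\in D$ for $s<s_1$. Then
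$$
l(q)\le\lim_{s\to s_1-0}t(q(s)).
$$
If equality holds, then $V=e^{2\psi}U$ along $q(s)$, $s\in[0,s_1)$, for some constant $\psi\in\R$.
\end{lemma}
\begin{proof}
Let $s_0<s_1$ be the last instant at which $\xi\eta=0$. By monotonicity, one of $\xi,\eta$ vanishes on the whole of $[0,s_0]$, so this part of the curve has zero length. For $s\in(s_0,s_1)$ the curve lies in $M$. There its coordinates $\psi(s)$, $t(s)$ are locally Lipschitzian and $\dot t\ge0$. By \eqref{gpolar},
$$
l(q)=\int_{s_0}^{s_1}\sqrt{\dot t^{\,2}-f(t)^2\dot\psi^2}\;ds\ \le\ \int_{s_0}^{s_1}\dot t\,ds=\lim_{s\to s_1-0}t(q(s)).
$$
Since $l(q)$ is finite and $f>0$, equality forces $\dot\psi=0$ almost everywhere. Then $V=e^{2\psi}U$ on $(s_0,s_1)$ with $\psi$ constant. By continuity this relation holds at $s_0$, where $UV=0$. Hence $U=V=0$ at $s_0$, and so on all of $[0,s_0]$.
\end{proof}

\subsection{Optimal synthesis}

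\begin{theorem}\label{th:opt}
Each point $q_1\in D$ is joined to $\Id$ by a unique length maximizer.
\begin{itemize}
\item[$(1)$] If $q_1\in\partial J^+$, it is the straight segment from $\Id$ to $q_1$, and $d(q_1)=0$.
\item[$(2)$] If $q_1\in M$, it is the geodesic $\Exp(\psi_1,t)$, $t\in[0,t_1]$, where $(\psi_1,t_1)$ is given by \eqref{inv}, and $d(q_1)=t_1$.
\end{itemize}
Consequently, every arc of a future directed timelike or lightlike geodesic in $G$ is a length maximizer.
\end{theorem}
\begin{proof}
(1) One of $\xi,\eta$ vanishes at $q_1$, and hence along every admissible curve from $\Id$ to $q_1$. So the segment is the only such curve, and its length is zero.

(2) The geodesic is admissible and has length $t_1$. Any admissible curve from $\Id$ to $q_1$ lies in $D$ by Lemma~\ref{lem:att}, so its length is at most $t_1$ by Lemma~\ref{lem:est}. In the case of equality it runs monotonically along the ray $V=e^{2\psi_1}U$, so it is this geodesic.

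For the last claim, translate the initial point of the arc to $\Id$. A lightlike arc then falls under (1), and a timelike arc falls under (2) by Th.~\ref{th:exp}.
\end{proof}

For $K\ge0$ we have $D=J^+$, so the problem is solved.

\subsection{The remaining points in the case $K<0$}

\begin{theorem}\label{th:FE}
Let $K<0$. No length maximizer joins $\Id$ to a point $q_1\in F\cup E$. Moreover:
\begin{itemize}
\item[$(1)$] if $q_1\in F$, then $d(q_1)=\pi/\Delta$;
\item[$(2)$] if $q_1\in E$, then $d(q_1)=+\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Recall that $p<0<r$ and that $F=\{q\in G\mid\xi=\xi_*\}$, where $\xi_*=-1/p$. Let $(\xi_1,\eta_1)$ be the coordinates of $q_1$.

(1) When a point of $M$ tends to a point of $F$, we have $U\to+\infty$, while $V$ has a finite positive limit. Therefore
\begin{equation}\label{lim}
t\to\pi/\Delta,\qquad V/U\to0 .
\end{equation}
Take any admissible curve from $\Id$ to $q_1$. After it first meets $F$, the coordinate $\xi$ is constant and no length is gained. Lemma~\ref{lem:est} applies to the part up to that instant, and \eqref{lim} excludes equality. So the length of the curve is strictly less than $\pi/\Delta$.

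On the other hand, for small $\varepsilon>0$ the point $q^\varepsilon$ with coordinates $(\xi_1-\varepsilon,\eta_1)$ lies in $M$, and the segment from $q^\varepsilon$ to $q_1$ is admissible. Hence $d(q_1)\ge d(q^\varepsilon)=t(q^\varepsilon)\to\pi/\Delta$. Thus $d(q_1)=\pi/\Delta$, and the supremum is not attained.

(2) For $0<\varepsilon<y(q_1)$, let $B$ and $C$ be the points of the line $y=\varepsilon$ with $\xi=\xi_*$ and $\xi=\xi_1>\xi_*$ respectively. The broken line with vertices $\Id,B,C,q_1$ is admissible. Indeed, $B\in F\subset J^+$; on $BC$ we have $d\eta=(|p|/r)\,d\xi$; and on $Cq_1$ the coordinate $\xi$ is constant while $y$, and hence $\eta$, increases. By \eqref{g}, the segment $BC$ alone has length
$$
2\sqrt{|p|/r}\;\frac{\xi_1-\xi_*}{\varepsilon},
$$
which tends to $+\infty$ as $\varepsilon\to0$. Every admissible curve has finite length, so none is a maximizer.
\end{proof}

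\section{Lorentzian distance and spheres}\label{sec:dist}

\begin{theorem}\label{th:d}
The distance from $\Id$ equals $0$ outside $J^+$ and $+\infty$ on $E$. On $D\cup F$ it is
\begin{equation}\label{dist}
d=\begin{cases}
\dfrac2\Delta\arsinh\Bigl(\Delta\sqrt{\xi\eta/y}\Bigr), & K>0,\\[2mm]
2\sqrt{\xi\eta/y}, & K=0,\\[1mm]
\dfrac2\Delta\arcsin\Bigl(\Delta\sqrt{\xi\eta/y}\Bigr), & K<0.
\end{cases}
\end{equation}
In particular, $d$ is real-analytic on $M$ and continuous on $D\cup F$.
\end{theorem}
\begin{proof}
The first sentence follows from the definition of $d$ and Th.~\ref{th:FE}. On $D$ we have $d=t$ by Th.~\ref{th:opt}, and \eqref{UV}, \eqref{key} give
$$
\frac{\xi\eta}{y}=\frac{UV}{1-KUV}=\frac{T(t)^2}{1-KT(t)^2}.
$$
The right-hand side is $\Delta^{-2}\sinh^2(\Delta t/2)$, $t^2/4$ or $\Delta^{-2}\sin^2(\Delta t/2)$ for $K>0$, $K=0$ or $K<0$ respectively. This gives \eqref{dist} on $D$. On $F$ we have $\xi=-1/p$ and $y=r\eta$, so $\xi\eta/y=\Delta^{-2}$ and \eqref{dist} agrees with Th.~\ref{th:FE}.
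\end{proof}

\begin{corollary}
The spheres $S(R)=\{q\in G\mid d(q)=R\}$, $R\in[0,+\infty]$, are as follows.
\begin{itemize}
\item[$(1)$] $S(0)=(G\setminus J^+)\cup\partial J^+$.
\item[$(2)$] For $0<R<t_*$, the sphere $S(R)$ is the part in $M$ of the hyperbola $\xi\eta=k\,y$, where $k=T(R)^2/(1-KT(R)^2)$. It is a nonempty arc without endpoints in $G$.
\item[$(3)$] If $K<0$, then $S(\pi/\Delta)=F$ and $S(+\infty)=E$.
\end{itemize}
All other spheres are empty.
\end{corollary}
\begin{proof}
Only the shape of the curve in (2) needs comment. Its equation reads $(\xi-rk)(\eta-pk)=k(1+Kk)>0$, so it lies on a hyperbola. It is parametrized by the values of $\psi$ with $pT(R)<e^\psi$ and $rT(R)<e^{-\psi}$. These form an open interval, which is nonempty because $KT(R)^2<1$. The arc is closed in $G$, since $d$ is continuous on the closed set $D\cup F$.
\end{proof}

\begin{remark}
To compare with {\em\cite{S}}, let $K\ne0$ and $w=r\eta-p\xi$. Up to sign, this is the function denoted by $w$ there. Since $4K\xi\eta=(y-1)^2-w^2$, formula \eqref{dist} becomes
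$$
\frac{1+y^2-w^2}{2y}=\begin{cases}\cosh(\Delta d), & K>0,\\ \cos(\Delta d), & K<0,\end{cases}
$$
which is the equation of the spheres in {\em\cite[Sec.~10]{S}}. The functions $\lambda_1,\lambda_2$ of that paper are $-2\xi$ and $2\eta$, and for $K<0$ its $\lambda_3$ is a positive multiple of $1+p\xi$. So the sets $D$, $F$, $E$, $M$ are the same as there.
\end{remark}

\section{Examples}\label{sec:ex}

We evaluate the formulas for the three model problems of \cite{S}.

\subsection{Problem $P_1$}
Here $g=(dy^2-dx^2)/y^2$ and $(\alpha,\beta,\gamma,\delta)=(1,0,0,1)$, so $(p,r)=(-1,1)$ and $K=-1$. The null coordinates are $\xi=(x-y+1)/2$ and $\eta=(x+y-1)/2$. Thus $F=\{x=y+1\}$, $E=\{x>y+1\}$, and
$$
d=\arccos\frac{1+y^2-x^2}{2y}\qquad\text{for } |y-1|\le x\le y+1 .
$$

\subsection{Problem $P_2$}
Here $g=(dx^2-dy^2)/y^2$ and $(\alpha,\beta,\gamma,\delta)=(0,-1,1,0)$, so $p=r=K=1$. We have $\xi=(y-1+x)/2$, $\eta=(y-1-x)/2$, and
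$$
d=\arcosh\frac{1+y^2-x^2}{2y}\qquad\text{on } J^+=\{y-1\ge|x|\}.
$$

\subsection{Problem $P_3$}
Here $g=-dx\,dy/y^2$ and $(\alpha,\beta,\gamma,\delta)=(1,-1,1,1)$, so $(p,r)=(0,2)$ and $K=0$. We have $\xi=x/2$, $\eta=(y-1)/2$, and
$$
d=\sqrt{x(y-1)/y}\qquad\text{on } J^+=\{x\ge0,\ y\ge1\}.
$$

\begin{thebibliography}{99}

\bibitem{S} Yu.~L.~Sachkov, Lorentzian distance on the Lobachevsky plane, arXiv:2307.07706 (2023).

\bibitem{S0} Yu.~L.~Sachkov, Lorentzian geometry on the Lobachevsky plane, \emph{Math. Notes} 114:1 (2023), 127--130.

\bibitem{PS} V.~S.~Petukhov, Yu.~L.~Sachkov, The Lorentzian problem on 2-dimensional de Sitter space, \emph{Rus. J. Nonlin. Dyn.} 20:4 (2024), 619--633.

\bibitem{AS} A.~Z.~Ali, Yu.~L.~Sachkov, The Lorentzian anti-de Sitter plane, \emph{Regul. Chaotic Dyn.} 30:4 (2025), 504--537.

\bibitem{LLP} E.~A.~Ladeishchikov, L.~V.~Lokutsievskiy, N.~V.~Prilepin, Explicit formulas for extremals in sub-Lorentzian and Finsler problems on 2- and 3-dimensional Lie groups, arXiv:2507.00250 (2025).

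\bibitem{N} K.~Nomizu, The Lorentz--Poincar\'e metric on the upper half-space and its extension, \emph{Hokkaido Math. J.} 11:3 (1982), 253--261.

\bibitem{Ma} H.~Matsuda, A note on an isometric imbedding of upper half-space into the anti de Sitter space, \emph{Hokkaido Math. J.} 13:2 (1984), 123--132.

\bibitem{DGP} D.~D'Ascanio, P.~Gilkey, P.~Pisani, The geometry of locally symmetric affine surfaces, arXiv:1706.04958 (2017).

\bibitem{DO} C.~Duval, V.~Ovsienko, Lorentzian worldlines and Schwarzian derivative, arXiv:math/9809062 (1998).

\bibitem{ON} B.~O'Neill, \emph{Semi-Riemannian Geometry with Applications to Relativity}, Academic Press, 1983.

\end{thebibliography}

\end{document}
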